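# A Short Proof of the Error Bound for Dual-Tree Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree mean shift saves work by replacing a block of kernel values with the midpoint of an interval that contains them. Wang, Lee, Gray and Rehg showed that a local test on these intervals keeps the relative error of each mean, in one iteration, within a prescribed tolerance. We prove their theorem with one chain of three inequalities, for any nonnegative, nonincreasing kernel and any query whose mean is defined. The proof also shows that one factor in their test can be deleted.

## 1 Introduction

This paper gives a simpler proof of the accuracy guarantee for dual-tree mean shift (DT-MS), Theorem 1 of (Wang et al., 2007). A mean shift step evaluates a ratio of two kernel sums. DT-MS approximates both sums, and the theorem bounds the relative error of the ratio by a tolerance $\tau$.

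The difficulty is that the approximate denominator may be too small. Relative errors of $\tau/2<1$ in each sum give only $\tau/(1-\tau/2)$ for the ratio. We observe that the midpoint rule makes up exactly this loss: *the approximate denominator is at least the average of the true denominator and its lower bound.* Our contributions are:

1. A self-contained proof of the theorem that uses no error budget for individual nodes, no coordinate-wise error estimate, and no upper bound on the norm of the numerator.
2. The same guarantee under a weaker pruning test.
3. Examples showing that the constant $\tau$ cannot be lowered using only our inequalities, and that arbitrary valid bounds on the true sums would not suffice.

Like the original theorem, ours concerns midpoint pruning in a single iteration, in exact arithmetic.

### 1.1 Mean shift

Let $x_1,\dots,x_N\in\mathbb R^D$ be the reference points. Let the kernel $K$ be a nonnegative, nonincreasing function of distance. For a query $x_q$, put

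$$k_r=K(\|x_q-x_r\|),\qquad f=\sum_r k_r,\qquad h=\sum_r k_rx_r,\qquad m=h/f. \tag{1}$$

One step of mean shift (Fukunaga & Hostetler, 1975) replaces $x_q$ by $m$, which is defined when $f>0$. We write $|\cdot|$ for the $L_1$ norm and set $S=\sum_r|x_r|$. In the notation of Wang et al., $S=\sum_d S^A_d$.

### 1.2 Previous error analyses

The only earlier proof that we know is the one in (Wang et al., 2007). Write $\hat f$ and $\hat h$ for the approximate sums. That proof splits $f\hat h-\hat fh$ into a denominator error and a numerator error. It bounds the latter for each node and coordinate, gives each reference node a share of two error budgets, and sums the shares. Its last step also needs the running bounds to hold for the *approximate* sums: $|\hat h|\le U_Q$ and $f_Q^{min}\le\hat f$, in the notation of Section 2.1. Both facts are true, but they are left implicit.

Two of our ingredients are standard. Bounding a midpoint's error by half the width of its interval is routine in dual-tree summation; see, for example, (Holmes et al., 2007). Comparing two weighted means by centering the data at one of them is classical. In covariance form, this identity appears in (Price, 1970) and (Vaupel & Zhang, 2012). What we add is inequality (7) below, which lets these two facts give the constant $\tau$ with no loss.

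## 2 Dual-tree based mean shift

**The traversal.** The algorithm is that of Wang et al., built on the framework of (Gray & Moore, 2001). Queries and references are stored in two trees. Starting from the roots, a pair of nodes $(Q,R)$ is pruned, evaluated exactly, or split into pairs of children. Each pair of points is therefore *settled* exactly once, by a prune or by exact evaluation. The node pairs carry nested distance bounds:

$$\delta^{min}_{root}\le\delta^{min}_{QR}\le\|x_q-x_r\|\le\delta^{max}_{QR}\le\delta^{max}_{root}\qquad(x_q\in Q,\ x_r\in R).$$

### 2.1 The error bound

Fix a query $x_q$. Give each reference point the interval

$$[a_r,b_r]=\begin{cases}[K(\delta^{max}_{QR}),\,K(\delta^{min}_{QR})]&\text{if }(x_q,x_r)\text{ is settled by pruning }(Q,R),\\[2pt] [k_r,\,k_r]&\text{if it is evaluated exactly.}\end{cases}$$

This interval contains $k_r$ and lies inside the root interval $[K(\delta^{max}_{root}),K(\delta^{min}_{root})]$. Put $A=\sum_r a_r$.

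**Tracking the bounds.** The running bounds on $f$ and on each coordinate of $h$ are formed term by term, with each $k_r$ at the worst end of its current interval. That interval is the root interval until $(x_q,x_r)$ is settled, and $[a_r,b_r]$ afterwards.[^1] So the bounds are valid and only tighten, and the lower bound on $f$ rises to the final value $A$.

The bounds stored at a node are never tighter than those of any query in it. Indeed, they start equal, a prune gives $Q$ the same increment as each of its queries, and every other update takes the loosest bound among the node's children or points.

Let $f_Q^{min}$ be the lower bound on $f$ stored at $Q$. Let $L_Q$ and $U_Q$ be the least and greatest norm on the box formed by its coordinate bounds on $h$. Then at all times, for every $Q\ni x_q$,

$$0\le f_Q^{min}\le A,\qquad 0\le L_Q\le|h|. \tag{2}$$

**Describing the approximation.** Let $\bar K$ be the average of $K(\delta^{min}_{QR})$ and $K(\delta^{max}_{QR})$. Pruning $(Q,R)$ adds $\bar K$ to the denominator and $\bar Kx_r$ to the numerator for each $x_r\in R$. The output is thus another weighted mean of the same points:

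$$\hat k_r=\frac{a_r+b_r}{2},\qquad \hat f=\sum_r\hat k_r,\qquad \hat h=\sum_r\hat k_rx_r,\qquad \hat m=\hat h/\hat f. \tag{3}$$

**Relaxing the pruning test.** Write $\Delta_{QR}=K(\delta^{min}_{QR})-K(\delta^{max}_{QR})$. The theorem of Wang et al. says that $|\hat m-m|\le\tau|m|$ if every pruned pair satisfies

$$\Delta_{QR}\le\min\Big\{\frac{\tau f_Q^{min}L_Q}{N\,U_Q},\ \frac{\tau L_Q}{S}\Big\}, \tag{4}$$

where we read $0/0$ as $0$. Since $L_Q\le U_Q$, test (4) implies

$$N\Delta_{QR}\le\tau f_Q^{min}\qquad\text{and}\qquad S\Delta_{QR}\le\tau L_Q. \tag{5}$$

**Theorem 1.** *Let $K$ be nonnegative and nonincreasing, and let $\tau\ge0$. Suppose that every pruned pair satisfies (5) when it is pruned, as it does if it satisfies (4). Then for every query with $f>0$, the midpoint approximation (3) has $\hat f>0$ and*

$$|\hat m-m|\le\tau|m|.$$

**Proof:** Let $\Delta=\max_r(b_r-a_r)$. This is either $0$ or the value $\Delta_{QR}$ of a pruned pair with $x_q\in Q$, so (5) and (2) give

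$$N\Delta\le\tau A,\qquad S\Delta\le\tau|h|=\tau f|m|. \tag{6}$$

Since $\hat k_r$ is the midpoint of an interval containing $k_r$, we have $|\hat k_r-k_r|\le\Delta/2$ and

$$\hat f=\sum_r\frac{a_r+b_r}{2}\ \ge\ \frac{A+f}{2}>0. \tag{7}$$

Finally, $\sum_r k_r(x_r-m)=0$. The triangle inequality, (6) and (7) now give, in turn,

$$\hat f\,|\hat m-m|=\Big|\sum_r(\hat k_r-k_r)(x_r-m)\Big|\le\frac{\Delta}{2}\big(S+N|m|\big)\le\tau\,\frac{f+A}{2}\,|m|\le\tau\hat f\,|m|.\qquad\square$$

## 3 Examples and discussions

The proof does not depend on this section. We first compare the two tests, and then examine the inequalities that the proof uses.

**Example 1: The deleted factor can be as small as $1/N$.** Let the queries and references be the same $N$ distinct points, each with nonnegative coordinates and norm $1$. Use single-point leaves and a kernel with $K(0)=1$ and $K(\delta^{max}_{root})=0$. Consider $Q=\{x_q\}$ when only the interaction of $x_q$ with itself has been settled. The box for $h$ runs from $x_q$ to $\sum_r x_r$, so

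$$f_Q^{min}=L_Q=1,\qquad U_Q=S=N.$$

Test (4) requires $\Delta_{QR}\le\tau/N^2$, while test (5) requires only $\Delta_{QR}\le\tau/N$. This compares thresholds; we have not measured running times.

**Example 2: The inequalities (6) give no better constant.** This example and the next specify weights and intervals directly, and are not claimed to be runs of the algorithm. On the real line, put $n$ points at $-1$, each with true weight $1$ and interval $[0,1]$. Put one point at $x>0$ with an exactly known weight $w$. Then $N=n+1$, $S=n+x$, $A=w$, $\Delta=1$, and

$$m=\frac{wx-n}{w+n},\qquad \hat m=\frac{wx-n/2}{w+n/2}.$$

For $\tau>0$, choose $x=1+\tau$ and $w=(n+1)/\tau$. Both inequalities in (6) become equalities. As $n\to\infty$, we get $m\to1/(1+\tau)$ and $\hat m\to1$, so the relative error tends to $\tau$.

**Example 3: Valid bounds alone are not enough.** In the same family, take $n=8$, $x=3$, $w=10$ and $\tau=1/2$. Then $N=9$, $S=11$, $f=18$ and $h=22$. The values $f_Q^{min}=18$ and $L_Q=U_Q=22$ are valid bounds on the true sums, and with them even the original test (4) passes. However, $m=11/9$ and $\hat m=13/7$, so the relative error is $40/77>\tau$.

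The algorithm cannot produce these bounds, because (2) forces $f_Q^{min}\le A=10$. Thus a proof must use something about the bounds beyond their validity. Ours uses the single scalar fact $f_Q^{min}\le A$.

## 4 Conclusions

The one-iteration guarantee for DT-MS with midpoint pruning follows from centering at the true mean and from the inequality $2\hat f\ge A+f$. For each query, the proof invokes the pruning test only at the pair with the widest interval. The factor $L_Q/U_Q$ in the original test is unnecessary, so $U_Q$ need not be computed.

## References

Fukunaga, K., & Hostetler, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. on Information Theory*, *21*, 32–40.

Gray, A., & Moore, A. (2001). N-body problems in statistical learning. *NIPS* (pp. 521–527).

Holmes, M. P., Gray, A. G., & Isbell, C. L. (2007). Fast nonparametric conditional density estimation. *UAI*. arXiv:1206.5278.

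Price, G. R. (1970). Selection and covariance. *Nature*, *227*, 520–521.

Vaupel, J. W., & Zhang, Z. (2012). The difference between alternative averages. *Demographic Research*, *27*, 419–428.

Wang, P., Lee, D., Gray, A., & Rehg, J. M. (2007). Fast mean shift with accurate and stable convergence. *AISTATS*.

[^1]: The base-case pseudocode of Wang et al. prints $\delta_{QR}$ in place of $\delta_{root}$ when it removes the initial contribution to the numerator bounds. We follow the intended update, in which the root contribution is removed once and replaced by the exact one, as their stated invariant requires.
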